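# Fast Partition-Based Cross-Validation With Nonlinear Preprocessing and Scatter Correction for $\mathbf{X}^T\mathbf{X}$ and $\mathbf{X}^T\mathbf{Y}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give algorithms that compute the training partition products $\mathbf{X}^T\mathbf{X}$ and $\mathbf{X}^T\mathbf{Y}$ for all folds of a cross-validation when a nonlinear preprocessing is refitted in every fold. For $N$ samples, $K$ features, and $M$ responses, Engstrøm and Jensen handled centering and scaling in time $\Theta(NK(K+M))$ and space $\Theta((K+N)(K+M))$. We obtain the same bounds, with exact output, for piecewise polynomial preprocessing with breakpoints at training quantiles. This class contains their setting together with robust scaling, imputation, winsorization, and splines. Arbitrary breakpoints cost additional storage and at most a logarithmic factor in time. We then treat multiplicative scatter correction, which their algorithms do not support. For spectra whose correlations with the mean spectrum are bounded below by a positive constant, accuracy $\varepsilon$ costs an extra factor $\exp\sqrt{\ln K\ln(1/\varepsilon)}$, whatever the number of folds. A randomized variant returns exactly the rounded baseline result and so has no leakage. Up to a polynomial in $K$, the extra factor is necessary: unconditionally for the size of a precomputed summary, and under the combinatorial clique hypothesis for the running time of combinatorial algorithms.

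## 1 | Introduction

Principal component analysis, ridge regression, and partial least squares can all be fitted from $\mathbf{X}^T\mathbf{X}$ and $\mathbf{X}^T\mathbf{Y}$, where $\mathbf{X}$ is an $N\times K$ matrix of features and $\mathbf{Y}$ is an $N\times M$ matrix of responses. In $P$-fold cross-validation, these products are needed for $P$ training partitions. Preprocessing should be refitted on each of them, since even unsupervised preprocessing of the whole data set can bias the estimated error [3].

The baseline algorithm treats the folds separately and uses $\Theta(PNK(K+M))$ operations. Building on Lindgren et al. [2], Engstrøm and Jensen [1, Propositions 17, 19, and 22] removed the factor $P$ for centering by training means and scaling by training standard deviations. Their algorithm subtracts the contribution of the validation rows from the full products and then applies the preprocessing to the products.

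This works because centering and scaling are affine. Clipping, binning, and spline expansion are not, and their effect cannot be read off the raw products. The same holds for multiplicative scatter correction (MSC) [4], which [1, Section 2] names as a method whose direct inclusion loses the speedup.

We extend the result of [1] in three steps.

1. For piecewise polynomial preprocessing with breakpoints at training quantiles, Algorithm 1 is exact and has the time and space bounds of [1] (Propositions 1–3). Centering and scaling are a case with no breakpoints.
2. For breakpoints that are functions of quantiles, such as Tukey's fences, Algorithm 2 is exact and has the same time bound when $K\ge\log P$. For arbitrary breakpoints it loses at most a factor $O(\log N)$. It may use more space (Propositions 4 and 5).
3. For MSC, Algorithm 3 reaches accuracy $\varepsilon$ in $O(\gamma^{-2}H\cdot NK(K+M))$ operations. Here $\gamma>0$ is the smallest correlation between a spectrum and the mean spectrum, and
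$$H=\exp\sqrt{\ln K\,\ln(1/\varepsilon)}. \tag{1}$$
For a further factor $K$ in expected time, its output becomes the rounded baseline output, which does not depend on the validation rows (Propositions 6–8).

The form of (1) is forced by the problem. Propositions 9 and 10 show, in the two senses stated in the abstract, that $H$ cannot be replaced by $K^CH^{1-\eta}$ for any constants $C$ and $\eta>0$.

All three algorithms use the fact that a small validation partition can move the fitted preprocessing only a little. For quantiles we measure the movement in ranks. For MSC we bound the total movement of the reference spectrum over all folds.

Section 2 reviews earlier work. Sections 3–5 present the algorithms, each followed by its correctness and complexity. Section 6 lists the preprocessing methods covered, Section 7 proves the lower bounds, and Section 8 concludes.

## 2 | Related Work

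The closest work is [1], which is also presented in Engstrøm's thesis [5]. The accompanying software has since been extended to sample weights at the same cost [6]. Our column-wise results include weights (Section 6). Liland et al. [7] treat centering for $\mathbf{X}\mathbf{X}^T$, and [1] notes that scaling is not handled in that setting. Proposition 11 gives a reason. We know of no earlier bound independent of $P$ for these products with refitted breakpoints or with MSC.

Izbicki [8] and Joulani et al. [9] accelerate cross-validation for learners whose states can be merged or updated cheaply. Here such a state is not given, because adding a row can change the preprocessed values of the rows already present. Jaeger et al. [10] study imputation before cross-validation as a way of saving computation. Giordano et al. [11] approximate refitted estimators by Taylor expansion in the sample weights.

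Several of our tools are standard. That deleting few samples moves a quantile by few ranks is familiar from the jackknife [12]. We use linear-time selection [13], summed-area tables [14], and range searching with large fan-out [15]. Expanding weak interactions and evaluating strong ones directly is the idea of multipole methods [16]. Alman et al. [17] develop polynomial approximations and hardness reductions for general kernel sums, and Sections 5 and 7 are in that spirit. Proposition 8 combines Ziv's recomputation near rounding boundaries [18] with a random shift before rounding, as in Saks and Zhou [19].

## 3 | Cross-Validation With Quantile-Based Preprocessing

We follow the notation of [1]. The rows $R=\{1,\dots,N\}$ are divided into $P\ge2$ nonempty validation partitions $V_1,\dots,V_P$ of arbitrary sizes. The training partitions are $T_p=R\setminus V_p$, with $|T_p|\ge2$. We write $V,T$ when $p$ is clear. Vectors are rows. We count arithmetic operations and comparisons on exact numbers, and we multiply matrices by the iterative algorithm. Results are reported one fold at a time and need not be kept.

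In this section and the next, entries may be missing, provided every training partition has an observed entry in every column. Fix a column of $[\mathbf{X}\ \mathbf{Y}]$ with entries $x_n$. An observed entry has the *key* $(x_n,n)$, and keys are ordered lexicographically. A number $\theta$ is compared with keys as $(\theta,\infty)$. For $S\subseteq R$, let $m_S$ be the number of observed entries in the rows $S$.

**Definition 1.** A *rank function* is a map $\rho$ on the positive integers, computable in $O(1)$ operations, with $\rho(1)=1$ and $\rho(m+1)-\rho(m)\in\{0,1\}$. Its *order statistic over $S$* is the $\rho(m_S)$'th smallest key in the rows $S$.

Examples are $\rho(m)=1$, $\rho(m)=m$, and $\rho(m)=\lceil\alpha m\rceil$ for $0<\alpha\le1$. The usual interpolated quantile is a function of $m_S$ and two order statistics.

**Definition 2.** Fix a constant $c\ge1$. A *rule* for a column has at most $c$ rank functions. When fitted on $S$, it specifies the following.

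- At most $c$ *breakpoints*, determined by the rows $S$. An observed entry lies in *piece* $i$ if exactly $i$ breakpoints are smaller than its key. Missing entries form a piece of their own and are given the value $0$, with $0^0=1$.
- At most $c$ output columns. On each piece, each output is a polynomial of degree at most $c$ in the entry. Its coefficients are computed in $O(1)$ operations from the breakpoints, the order statistics over $S$, and the sums of $x_n^e$ over the rows of $S$ in each piece, for $0\le e\le2c$.

In a *quantile rule*, the breakpoints are the order statistics of a fixed subset of the rank functions. In a *fence rule*, they are computed in $O(1)$ operations from $m_S$ and the order statistics. In a *general rule*, they are supplied with the input for each training partition.

Each column may have its own rule, and hidden constants depend on $c$. We write $\mathbf{X}^{\mathbf f}_S$ and $\mathbf{Y}^{\mathbf f}_S$ for the outputs on the rows $S$ of the rules fitted on $S$. The targets are $\mathbf{X}_T^{\mathbf f\,T}\mathbf{X}^{\mathbf f}_T$ and $\mathbf{X}_T^{\mathbf f\,T}\mathbf{Y}^{\mathbf f}_T$ for every training partition $T$.

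**Definition 3.** The *lifted matrix* $\boldsymbol\Psi^S$ has $N$ rows and one column for each triple $(k,i,e)$, where $k$ is a column of $[\mathbf{X}\ \mathbf{Y}]$, $i$ is a piece, and $0\le e\le2c$. If $n\in S$ and the entry $x$ at $(n,k)$ lies in piece $i$ under the breakpoints of $S$, then the lifted entry in row $n$ is $x^e$. Otherwise it is $0$. Let $\boldsymbol\Phi^S$ be the submatrix with $k\le K$, let $\mathbf{G}^S=(\boldsymbol\Phi^S)^T\boldsymbol\Psi^S$, and let $\mathbf{s}^S$ be the vector of column sums of $\boldsymbol\Psi^S$. For $S=T_p$, we abbreviate the superscript to $(p)$.

For a column and a rank function $\rho$, the *window* $W_i$ is the set of rows whose key has rank within $2^i$ of $\rho(m_R)$ among all keys of the column. Here $0\le i\le\lceil\log_2N\rceil$.

Removing a fold may move entries of many different training rows to other pieces, since each column has its own windows. Algorithm 1 therefore updates individual entries instead of whole rows.

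---

**Algorithm 1** Fast Cross-Validation With Quantile Rules

**Input:** $\mathbf{X}$, $\mathbf{Y}$, the partitions, and a quantile rule for each column

1. Compute the windows of all columns and rank functions.
2. $\Psi\leftarrow\boldsymbol\Psi^R$, $\mathrm G\leftarrow\mathbf{G}^R$, $\mathrm s\leftarrow\mathbf{s}^R$. Let $\Phi$ refer to the columns of $\Psi$ with $k\le K$.
3. **for** $p\in\{1,\dots,P\}$ **do**
4. &emsp;**for** each column $k$ of $[\mathbf{X}\ \mathbf{Y}]$ **do**
5. &emsp;&emsp;Compute its order statistics over $T_p$. ▷ Lemma 3
6. &emsp;&emsp;Let $C_k$ be the union of $V_p$ and the windows $W_{\lceil\log_2|V_p|\rceil}$ of column $k$.
7. &emsp;&emsp;**for** $n\in C_k$ **do**
8. &emsp;&emsp;&emsp;Let $\Delta\phi,\Delta\psi$ be the changes to $\Phi_n,\Psi_n$ that give the entries lifted from $(n,k)$ their values in $\boldsymbol\Psi^{(p)}$.
9. &emsp;&emsp;&emsp;$\mathrm G\leftarrow\mathrm G+\Delta\phi^T\Psi_n+\Phi_n^T\Delta\psi+\Delta\phi^T\Delta\psi$
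10. &emsp;&emsp;&emsp;$\mathrm s\leftarrow\mathrm s+\Delta\psi$, $\Psi_n\leftarrow\Psi_n+\Delta\psi$
11. &emsp;Report the targets for $T_p$. ▷ Lemma 1
12. &emsp;Undo the changes in reverse order, using steps 9–10 with $-\Delta\phi,-\Delta\psi$.

---

### 3.1 | Correctness

**Lemma 1.** *The targets for $S$ can be computed in $O(K(K+M))$ operations from $\mathbf{G}^S$, $\mathbf{s}^S$, and the breakpoints and order statistics over $S$.*

*Proof.* The vector $\mathbf{s}^S$ lists the power sums in Definition 2, so all coefficients are found in $O(K+M)$ operations. Each output column, extended by zeros outside $S$, is a linear combination of $O(1)$ lifted columns with these coefficients. Each target entry is therefore a known linear combination of $O(1)$ entries of $\mathbf{G}^S$. □

**Lemma 2.** *Among all keys of a column, the order statistic of $\rho$ over $T=R\setminus V$ has rank within $|V|$ of $\rho(m_R)$.*

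*Proof.* Since $0\le m_R-m_T\le|V|$, Definition 1 gives $\rho(m_R)-|V|\le\rho(m_T)\le\rho(m_R)$. Restoring the keys in $V$ raises the rank of any training key by between $0$ and $|V|$. □

**Proposition 1** (Correctness, Algorithm 1)**.** *Step 11 reports the exact targets for $T_p$.*

*Proof.* We have $\Phi^T\Psi=\sum_n\Phi_n^T\Psi_n$, and step 9 adds the change in the $n$'th term. Hence steps 9–10 preserve $\mathrm G=\Phi^T\Psi$, and $\mathrm s$ remains the vector of column sums. By step 12, every fold starts with $\Psi=\boldsymbol\Psi^R$.

For $n\in C_k$, the entries lifted from $(n,k)$ are set to their values in $\boldsymbol\Psi^{(p)}$. Suppose $n\notin C_k$, so that $n\in T_p$. A missing entry does not change piece. For an observed entry, consider any rank function that defines a breakpoint. By Lemma 2, its order statistics over $R$ and $T_p$ both lie in the window used in step 6. The key of row $n$ lies outside that window, so it is smaller than both or larger than both. Thus this entry does not change piece either.

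It follows that $\Psi=\boldsymbol\Psi^{(p)}$ at step 11, and Lemma 1 applies. □

### 3.2 | Computational Complexity

We use that the element of a given rank in a list can be selected in linear time [13]. No column is sorted.

**Lemma 3.** *For one column and one rank function, the windows and the order statistics over all training partitions require $O(N)$ operations and entries.*

*Proof.* The largest window contains all observed rows. Each window is an interval of known ranks, so two selections and a scan extract $W_{i-1}$ from $W_i$. Since $|W_i|\le2^{i+1}+1$, the total cost and size are $O(N)$.

For a fold, let $i=\lceil\log_2|V|\rceil$, so that $|W_i|\le4|V|+1$. Scanning $W_i$ and $V$ gives $m_T$ and the number of validation keys below the window. This also gives the number $m'$ of training keys below the window. By Lemma 2, the required key has rank $\rho(m_T)-m'$ in $W_i\setminus V$, and it is selected in $O(|V|)$ operations. Finally, $\sum_p|V_p|=N$. □

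**Proposition 2.** *Algorithm 1 requires $\Theta(NK(K+M))$ operations.*

*Proof.* Steps 1 and 5 cost $O(N(K+M))$ in total by Lemma 3. The matrices $\Phi$ and $\Psi$ have $\Theta(K)$ and $\Theta(K+M)$ columns, so step 2 costs $\Theta(NK(K+M))$.

In fold $p$ we have $|C_k|=O(|V_p|)$, and $\Delta\phi,\Delta\psi$ have $O(1)$ nonzero entries. For $k\le K$, one update costs $O(K+M)$. For $k>K$ we have $\Delta\phi=0$, so one update costs $O(K)$. Including steps 11 and 12, the fold costs
$$O\big(|V_p|\,(K(K+M)+MK)\big)=O(|V_p|K(K+M)).$$
Summing over $p$ proves the claim. □

**Proposition 3.** *Algorithm 1 requires storing $\Theta((K+N)(K+M))$ entries.*

*Proof.* The input, the windows, and $\Psi$ take $\Theta(N(K+M))$ entries. The record of changes for step 12 takes $O(|V_p|(K+M))$. The matrix $\mathrm G$ and the current output take $\Theta(K(K+M))$. □

For $P=N$, the time bound equals the size of the output and is therefore optimal.

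## 4 | Cross-Validation With Fences and General Breakpoints

A fence such as the upper quartile plus $1.5$ interquartile ranges can pass a constant fraction of the entries when one row is removed. Moving entries between pieces is then too slow. Instead, we use that small folds produce few distinct fences and that there are few large folds.

Consider a group of folds and a column, and let $\Theta$ be the set of breakpoints that these folds use in the column. The *level* of an observed entry is the number of elements of $\Theta$ smaller than its key. A missing entry has level $|\Theta|+1$.

For columns $j,k$ and exponents $e,e'$, row $n$ gives a point whose coordinates are its levels in columns $j$ and $k$. Its weight is $x_{nj}^ex_{nk}^{e'}$, where $x_{nj}$ is the entry of $[\mathbf{X}\ \mathbf{Y}]$ at $(n,j)$. We use these *point sets* for all $0\le e,e'\le2c$ and all pairs with $j\le K$ or $j=k$. There are $O(K(K+M))$ of them. A *rectangle sum* is the total weight in a product of two intervals.

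---

**Algorithm 2** Fast Cross-Validation With Fence or General Rules

**Input:** $\mathbf{X}$, $\mathbf{Y}$, the partitions, and a rule for each column

1. Obtain the order statistics and breakpoints of all training partitions. ▷ Lemma 3
2. Let $\beta=1/(2c+3)$. If all rules are fence rules, call a fold *small* when $|V_p|\le N^\beta$. In all other cases call it *large*.
3. For each nonempty group, small or large, sort the breakpoints of each column and compute the levels.
4. **for** each point set **do**
5. &emsp;For the small group, store a table of rectangle sums. ▷ Lemma 4(a)
6. &emsp;For the large group, store the rectangle sum of each pair of pieces in each fold. ▷ Lemma 4(b)
7. **for** $p\in\{1,\dots,P\}$ **do**
8. &emsp;Retrieve the rectangle sums for the pieces of fold $p$, and subtract the terms with $n\in V_p$.
9. &emsp;Report the targets for $T_p$. ▷ Lemma 1

---

### 4.1 | Correctness

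**Proposition 4** (Correctness, Algorithm 2)**.** *Step 9 reports the exact targets for $T_p$.*

*Proof.* The $a$'th smallest element of $\Theta$ is smaller than a key exactly when the key has level at least $a$. Every piece of every fold in the group is therefore an interval of levels, possibly empty. The entry of $\mathbf{G}^{(p)}$ indexed by $(j,i,e)$ and $(k,i',e')$ is the weight of the training points in the rectangle of pieces $i$ and $i'$. This is what step 8 computes. Taking $j=k$, $i=i'$, and $e'=0$ gives $\mathbf{s}^{(p)}$ in the same way. Lemma 1 completes the proof. □

### 4.2 | Computational Complexity

For $1\le Q\le N$, put
$$\ell(Q)=\frac{\log(2N)}{\log(2N/Q)}.$$
Then $\ell(Q)\le\log_2(2N)$, and $\ell(Q)\le1/\eta$ whenever $Q\le N^{1-\eta}$ with $0<\eta\le1$. The next lemma is standard [14, 15].

**Lemma 4.** *Let $N$ weighted points lie in $\{0,\dots,D\}^2$, where $D\ge1$.*

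*(a) In $O(N+D^2)$ operations, one can build a table of $O(D^2)$ entries that gives any rectangle sum in $O(1)$ operations.*

*(b) If $D=O(Q)$ and $Q\le N$, then $O(Q)$ rectangle sums known in advance require $O(N\ell(Q))$ operations and $O(N)$ entries.*

*Proof.* A rectangle sum is a signed sum of four sums over sets $[0,a]\times[0,a']$. For (a), add each weight to its grid cell and take cumulative sums along both axes.

For (b), bucket sort the points and queries by their first coordinate and process them in that order, with points first in case of ties. Maintain a tree over the second coordinate with fan-out $b=\lceil2N/Q\rceil$. Each node holds the weight inserted below it. The depth is $O(1+\log_bQ)=O(\ell(Q))$. An insertion changes one node at each depth, and a prefix sum reads at most $b$ nodes at each depth. Since $bQ=O(N)$, the bounds follow. □

**Proposition 5.** *For fence rules, Algorithm 2 requires $O(N(K+M)(K+\log P))$ operations and $O((N+KN^{1-\beta})(K+M))$ entries. For general rules, it requires $O(N(K+M)(K\ell(P)+\log P))$ operations and $O((N+KP)(K+M))$ entries.*

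*Proof.* Steps 1–3 cost $O(N\log P)$ per column, by Lemma 3 and binary search among at most $cP$ breakpoints. They store $O(N(K+M))$ entries. Steps 8–9 cost $O(|V_p|K(K+M))$ per fold, hence $O(NK(K+M))$ in total.

Consider fence rules. Over all small folds, $m_T$ takes at most $N^\beta+1$ values. By Lemma 2, each order statistic takes at most $2N^\beta+1$ values. Thus $|\Theta|=O(N^{(c+1)\beta})$ for the small group. Each table has $O(N^{(2c+2)\beta})=O(N^{1-\beta})$ entries and is built in $O(N)$ operations. There are fewer than $N^{1-\beta}$ large folds, so step 6 costs $O(N/\beta)=O(N)$ operations and stores $O(N^{1-\beta})$ sums per point set.

For general rules, step 6 costs $O(N\ell(P))$ operations and stores $O(P)$ sums per point set. In both cases the point sets are formed one at a time. Multiplying by their number gives the stated bounds. □

## 5 | Cross-Validation With Multiplicative Scatter Correction

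From now on no entries are missing and $K\ge2$. Let $\tilde{\mathbf{x}}_n$ be the row $\mathbf{X}_n$ with its own average subtracted from each entry. Let $\mathbf{r}_S$ be the mean of $\tilde{\mathbf{x}}_n$ over $S$, let $\mathbf{r}=\mathbf{r}_R$, and let $o_S$ be the average of all entries of $\mathbf{X}$ in the rows $S$.

MSC regresses each row on the mean spectrum of $S$, subtracts the intercept, and divides by the slope. The slope is $\langle\tilde{\mathbf{x}}_n,\mathbf{r}_S\rangle/\|\mathbf{r}_S\|^2$. The corrected row is therefore $\mathbf{z}_{n,S}+o_S\mathbf{1}$, where
$$\mathbf{z}_{n,S}=\frac{\|\mathbf{r}_S\|^2}{\langle\tilde{\mathbf{x}}_n,\mathbf{r}_S\rangle}\,\tilde{\mathbf{x}}_n. \tag{2}$$
We assume that MSC is defined on every training partition and that
$$\gamma=\min_{n\in R}\frac{\langle\tilde{\mathbf{x}}_n,\mathbf{r}\rangle}{\|\tilde{\mathbf{x}}_n\|\,\|\mathbf{r}\|}>0.$$
No assumption is made on the magnitudes of the spectra.

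**Definition 4.** Let $\mathbf{y}_n=[\mathbf{Y}_n\ \ 1]$ and
$$\mathbf{F}_S=\sum_{n\in S}\mathbf{z}_{n,S}^T\,[\mathbf{z}_{n,S}\ \ \mathbf{y}_n].$$
Let $\mathbf{A}_S$ be the same sum with every term replaced by its entrywise absolute value. A matrix $\mathrm F$ is *$\varepsilon$-accurate for $S$* if $|\mathrm F-\mathbf{F}_S|\le\varepsilon\mathbf{A}_S$ entrywise.

This is the usual form of a rounding error bound for a matrix product. The matrix $\mathbf{F}_S$ holds both products and the column sums. Together with $o_S$ and the column statistics of $\mathbf{Y}_S$, it gives the products of the corrected spectra, with any centering and scaling, in $O(K(K+M))$ operations by the identities in [1, Sections 4–6]. Our accuracy statements concern $\mathbf{F}_S$. As with rounding errors, later centering can enlarge relative errors.

Define
$$\mathbf{u}_n=\frac{\tilde{\mathbf{x}}_n}{\langle\tilde{\mathbf{x}}_n,\mathbf{r}\rangle},\qquad \mathbf{e}_p=\frac1{|T_p|}\sum_{n\in V_p}(\tilde{\mathbf{x}}_n-\mathbf{r}),\qquad \delta_p=\frac{3\|\mathbf{e}_p\|}{\gamma\|\mathbf{r}\|}.$$
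Then $\mathbf{r}_{T_p}=\mathbf{r}-\mathbf{e}_p$ and $\|\mathbf{u}_n\|\le1/(\gamma\|\mathbf{r}\|)$. Writing $t_{np}=\langle\mathbf{u}_n,\mathbf{e}_p\rangle$, we obtain from (2) that
$$\mathbf{z}_{n,T_p}=\frac{\|\mathbf{r}-\mathbf{e}_p\|^2}{1-t_{np}}\,\mathbf{u}_n,\qquad |t_{np}|\le\frac{\delta_p}{3}. \tag{3}$$

For an integer $d\ge1$, let $q_1(t)=\sum_{i=0}^{d-1}t^i$ and $q_2(t)=\sum_{i=0}^{d-1}(i+1)t^i$. A *word* $w$ is a sequence of $|w|<d$ elements of $\{1,\dots,K\}$. For a vector $\mathbf{u}$, let $\mathbf{u}^w$ be the product of the coordinates listed in $w$. The empty word gives $1$.

---

**Algorithm 3** Fast Cross-Validation With MSC

**Input:** $\mathbf{X}$, $\mathbf{Y}$, the partitions, an integer $d\ge1$, and a threshold $0<\tau\le1$

1. Compute $\mathbf{r}$, $\gamma$, and all $\mathbf{u}_n$.
2. **for** each word $w$ **do**
3. &emsp;$\mathrm{XX}_w\leftarrow(|w|+1)\sum_{n\in R}\mathbf{u}_n^w\,\mathbf{u}_n^T\mathbf{u}_n$, &ensp;$\mathrm{XY}_w\leftarrow\sum_{n\in R}\mathbf{u}_n^w\,\mathbf{u}_n^T\mathbf{y}_n$
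4. **for** $p\in\{1,\dots,P\}$ **do**
5. &emsp;Compute $\mathbf{e}_p$ and $\delta_p$.
6. &emsp;**if** $\delta_p>\tau$ **then** report $\mathbf{F}_{T_p}$, computed from Definition 4 ▷ Heavy fold
7. &emsp;**else** ▷ Light fold
8. &emsp;&emsp;$\mathrm{XX}\leftarrow\sum_w\mathbf{e}_p^w\,\mathrm{XX}_w-\sum_{n\in V_p}q_2(t_{np})\,\mathbf{u}_n^T\mathbf{u}_n$
9. &emsp;&emsp;$\mathrm{XY}\leftarrow\sum_w\mathbf{e}_p^w\,\mathrm{XY}_w-\sum_{n\in V_p}q_1(t_{np})\,\mathbf{u}_n^T\mathbf{y}_n$
10. &emsp;&emsp;Report $\big[\,\|\mathbf{r}-\mathbf{e}_p\|^4\,\mathrm{XX}\ \ \ \|\mathbf{r}-\mathbf{e}_p\|^2\,\mathrm{XY}\,\big]$.

---

### 5.1 | Correctness

**Lemma 5.** *For $|t|<1$, the values $q_1(t)$ and $q_2(t)$ approximate $(1-t)^{-1}$ and $(1-t)^{-2}$, respectively, with relative error at most $(3|t|)^d$.*

*Proof.* Multiplying out gives $(1-t)q_1(t)=1-t^d$ and $(1-t)^2q_2(t)=1-(d+1)t^d+dt^{d+1}$. Both relative errors are at most $(2d+1)|t|^d\le3^d|t|^d$. □

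**Proposition 6** (Correctness, Algorithm 3)**.** *The output is exact for a heavy fold and $\delta_p^d$-accurate for a light fold $p$.*

*Proof.* Only light folds need an argument. Since $\sum_{|w|=i}\mathbf{u}_n^w\mathbf{e}_p^w=t_{np}^i$, steps 8 and 9 compute
$$\mathrm{XX}=\sum_{n\in T_p}q_2(t_{np})\,\mathbf{u}_n^T\mathbf{u}_n,\qquad \mathrm{XY}=\sum_{n\in T_p}q_1(t_{np})\,\mathbf{u}_n^T\mathbf{y}_n.$$
By (3), step 10 would report $\mathbf{F}_{T_p}$ if $q_2(t)$ and $q_1(t)$ were replaced by $(1-t)^{-2}$ and $(1-t)^{-1}$. By (3) and Lemma 5, every term has relative error at most $\delta_p^d$. The triangle inequality gives the claim. □

### 5.2 | Computational Complexity

The next lemma bounds the number of heavy folds independently of $P$.

**Lemma 6.** *The sum of $\delta_p$ over the folds with $|V_p|\le N/2$ is at most $12/\gamma^2$. At most one fold has $|V_p|>N/2$.*

*Proof.* The second claim holds because the folds are disjoint. By the definition of $\gamma$,
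$$\sum_{n\in R}\|\tilde{\mathbf{x}}_n\|\le\sum_{n\in R}\frac{\langle\tilde{\mathbf{x}}_n,\mathbf{r}\rangle}{\gamma\|\mathbf{r}\|}=\frac{N\|\mathbf{r}\|}{\gamma}.$$
The folds in question have $|T_p|\ge N/2$. Since $\gamma\le1$, the sum of $\|\mathbf{e}_p\|$ over them is at most
$$\frac2N\sum_{n\in R}\big(\|\tilde{\mathbf{x}}_n\|+\|\mathbf{r}\|\big)\le\frac{4\|\mathbf{r}\|}{\gamma}.$$
Multiplying by $3/(\gamma\|\mathbf{r}\|)$ proves the first claim. □

**Proposition 7.** *Let $0<\varepsilon<1$, let $H$ be given by (1), and take $\tau=1/H$ and $d=\big\lceil\sqrt{\ln(1/\varepsilon)/\ln K}\,\big\rceil$. Then Algorithm 3 is $\varepsilon$-accurate for all folds. It requires $O(\gamma^{-2}H\cdot NK(K+M))$ operations and $O((N+HK)(K+M))$ entries.*

*Proof.* The choice of $d$ gives $\tau^d\le\varepsilon$ and $K^{d-1}\le H$. The first inequality and Proposition 6 give the accuracy.

There are at most $2K^{d-1}\le2H$ words, and each product $\mathbf{u}^w$ is obtained from a shorter one by one multiplication. Steps 1–3 therefore cost $O(HNK(K+M))$. The number of words is at least $d$, so a light fold costs $O(H|V_p|K(K+M))$. The light folds together cost $O(HNK(K+M))$. By Lemma 6, there are at most $1+12H/\gamma^2$ heavy folds, and each costs $O(NK(K+M))$.

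If step 3 is accumulated one row at a time, the algorithm stores $O(N(K+M))$ entries of data and $O(H)$ matrices with $O(K(K+M))$ entries each. □

The factor $H$ can be large, and the bound improves on the baseline when $P$ is well above $H/\gamma^2$. For a concrete case, take the dimensions benchmarked in [1], with $N=P=10^5$ and $K=500$. Suppose $\|\tilde{\mathbf{x}}_n-\mathbf{r}\|\le\|\mathbf{r}\|/4$ for all $n$. Then $\gamma\ge\sqrt{15}/4$ and every $\delta_p$ is below $10^{-5}$. With $\tau=10^{-5}$ and $d=2$, all outputs are $10^{-10}$-accurate. The algorithm forms $501$ pairs of products over the data set, where the baseline forms $10^5$.

The error in Proposition 7 still depends on the validation rows through $\mathbf{r}$. We now remove this dependence, counting a rounding as one operation.

**Proposition 8.** *Fix $h>0$, and draw $\xi$ uniformly from $[0,h)$ independently of the data. Let $B$ be eight times the largest entry of $\mathbf{A}_R$, and define $H$ from $\varepsilon=\min(1/2,h/B)$. In $O(\gamma^{-2}KH\cdot NK(K+M))$ expected operations, one can report every $\mathbf{F}_{T_p}$ with its exact entries rounded down to the grid $\xi+h\mathbb Z$. In particular, for every $\xi$, the output for a fold is a function of its training rows alone.*

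*Proof.* Take $\tau$ and $d$ from Proposition 7, and run Algorithm 3 with $d+1$ in place of $d$. This multiplies the time bound by $O(K)$. Heavy folds are computed exactly and then rounded.

For a light fold, $\delta_p\le1$, so $\|\mathbf{e}_p\|\le\|\mathbf{r}\|/3$ and $|t_{np}|\le1/3$. By (3), $\mathbf{z}_{n,T_p}$ is $\mathbf{z}_{n,R}=\|\mathbf{r}\|^2\mathbf{u}_n$ times a positive factor of at most $(4/3)^2(3/2)=8/3$. As $(8/3)^2<8$, all entries of $\mathbf{A}_{T_p}$ are at most $B$. By Proposition 6, each computed entry has error at most $\delta_p^{d+1}B\le\delta_ph$.

If the computed entry is farther than $\delta_ph$ from the grid, then it rounds to the same grid point as the exact entry. Otherwise, recompute that entry from Definition 4 in $O(NK)$ operations. This happens only if the exact entry is within $2\delta_ph$ of the grid, which has probability at most $4\delta_p$.

By Lemma 6, the sum of $\delta_p$ over the light folds is at most $1+12/\gamma^2$. Each fold has $O(K(K+M))$ entries. The expected cost of recomputation is therefore $O(\gamma^{-2}K(K+M)\cdot NK)$, which is within the stated bound. □

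## 6 | Preprocessing Combinations

Table 1 classifies common column-wise methods. The numbers of knots and bins and the spline degree are constants.

**TABLE 1** | Column-wise preprocessing covered by Algorithms 1 and 2.

| Preprocessing, refitted on each training partition | Rule |
|---|---|
| Any of the 16 combinations of centering and scaling in [1] | Quantile, no breakpoints |
| Median centering; scaling by range or interquartile range | Quantile, no breakpoints |
| Mean or median imputation; missingness indicators | Quantile, no breakpoints |
| Winsorization at quantiles; trimmed-mean centering | Quantile |
| Continuous splines with knots at quantiles | Quantile |
| Equal-frequency bins, with ties broken by row index | Quantile |
| Quantile bins that keep ties together; equal-width bins | Fence |
| Clipping at Tukey's fences | Fence |
| Clipping at the mean $\pm$ a multiple of the standard deviation | General |

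Ties and interpolation do not affect winsorization or continuous splines. If a knot lies between two consecutive training order statistics, we use the lower one as the breakpoint. This puts every training entry on the correct side of the knot, except possibly entries equal to the knot. For those, the adjacent polynomials agree. For the last row of the table, all breakpoints are found in $O(N(K+M))$ operations by subtracting sums and sums of squares as in [1].

Every rule may be followed by centering and scaling of its outputs. The sum and the sum of squares of an output are linear combinations of the power sums in Definition 2, so the composition is a rule of the same kind.

Fixed sample weights are also allowed. We multiply the $n$'th term of every product and power sum by its weight and leave the ranks unweighted. The proofs in Sections 3 and 4 are unchanged.

Section 5 also covers extended MSC [22] with fixed baseline spectra whose fitted contributions are subtracted. Let $\tilde{\mathbf{x}}_n$ be the projection of $\mathbf{X}_n$ orthogonal to the baselines. Then (2) holds with $o_S\mathbf{1}$ replaced by the projection of the mean spectrum onto their span.

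## 7 | Lower Bounds

We show that the factor $H$ is needed even for leave-one-out cross-validation with well-correlated spectra. Both bounds use the following reduction.

**Lemma 7.** *Let $\mathbf{a}_1,\dots,\mathbf{a}_J,\mathbf{b}_1,\dots,\mathbf{b}_J\in\{0,1\}^D$, where each $\mathbf{b}_j$ has exactly $g\ge1$ ones. There are $g+1$ data sets with $N=4J$, $K=2D+2$, $M=1$, $\gamma\ge1/\sqrt2$, and integer entries of magnitude at most $K^2$, with the following property. If $\varepsilon\le(NK^6)^{-(g+1)}$, then for each $j$, $\varepsilon$-accurate outputs for one leave-one-out fold of each data set decide whether $\mathbf{b}_j$ is orthogonal to some $\mathbf{a}_i$. The validation rows of these folds do not depend on the $\mathbf{a}_i$.*

*Proof.* For data set $l\in\{1,\dots,g+1\}$, put $\lambda=lD$. For each of the $4J$ vectors $\mathbf{v}=\pm\mathbf{a}_i,\pm\mathbf{b}_j$, include the row $(\lambda,\mathbf{v},-\lambda,-\mathbf{v})$ in $\mathbf{X}$. The response is $1$ on the rows of the $+\mathbf{a}_i$ and $0$ elsewhere.

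Every row has average zero, and $\mathbf{r}=(\lambda,\mathbf{0},-\lambda,\mathbf{0})$. The correlations are $\lambda/\sqrt{\lambda^2+\|\mathbf{v}\|^2}\ge1/\sqrt2$. Put $L=(N-1)D^2$. When the row of $\mathbf{v}'$ is left out, the inner product of the row of $\mathbf{v}$ with $\mathbf{r}_T$ is
$$\frac{2\,(l^2L-\langle\mathbf{v},\mathbf{v}'\rangle)}{N-1}>0.$$
So MSC is defined in every fold.

Leave out the row of $+\mathbf{b}_j$, and let $t_i=\langle\mathbf{a}_i,\mathbf{b}_j\rangle\in\{0,\dots,g\}$. Then $\|\mathbf{r}_T\|^2=2\lambda^2+2g/(N-1)^2$, and entry $(1,K+1)$ of $\mathbf{F}_T$ equals
$$\frac{(N-1)\lambda\|\mathbf{r}_T\|^2}{2}\,S_l,\qquad S_l=\sum_{i=1}^J\frac1{l^2L-t_i}\le\frac{2J}{L}.$$
All terms are positive, so an $\varepsilon$-accurate output gives $S_l$ with error at most $2J\varepsilon/L$.

Consider the partial fraction expansion
$$f(t)=\frac{\prod_{s=1}^{g}(s-t)}{\prod_{l=1}^{g+1}(l^2L-t)}=\sum_{l=1}^{g+1}\frac{\alpha_l}{l^2L-t},\qquad \alpha_l=\frac{\prod_{s=1}^g(s-l^2L)}{L^g\prod_{m\ne l}(m^2-l^2)},$$
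where $m$ ranges over $\{1,\dots,g+1\}$. We have $|\alpha_l|\le(g+1)^{2g}$, $f(1)=\dots=f(g)=0$, and $f(0)\ge((g+1)^2L)^{-(g+1)}$. Hence $\sum_l\alpha_lS_l/f(0)$ is the number of $i$ with $t_i=0$. The outputs give this integer with error at most
$$2J\varepsilon\,(g+1)^{4g+3}L^g\le\tfrac12\,\varepsilon N^{g+1}K^{6g+3}<\tfrac12,$$
where we used $g+1\le K$ and $L\le NK^2$. □

If $g\ge2$ and $J\le D^g$, then $N\le K^g$. Since $(g+6)(g+1)\le(g+4)^2$, Lemma 7 then applies with
$$\varepsilon=K^{-(g+4)^2},\qquad H=K^{g+4}. \tag{4}$$

**Definition 5.** A *summary scheme* of size $\sigma$, for given dimensions and accuracy, encodes the data set and its partitions in $\sigma$ bits. It then computes the output for each fold deterministically from these bits, the index of the fold, and the validation rows. Its running time is unrestricted.

The algorithms of [1] have this form, with a summary of $O(K(K+M))$ numbers. So does Algorithm 3, with $O(\gamma^{-2}HK(K+M))$ numbers, once the outputs of the heavy folds are stored.

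**Proposition 9.** *Fix $g\ge2$, let $K$ be even and tend to infinity, and take $\varepsilon$ from (4). For some $N\le K^g$, every $\varepsilon$-accurate summary scheme for leave-one-out MSC has size $\Omega(H/K^4)$. This holds even when $M=1$, $\gamma\ge1/\sqrt2$, and the entries are integers of magnitude at most $K^2$. Consequently, size $O(K^CH^{1-\eta})$ is impossible for all constants $C$ and $\eta>0$.*

*Proof.* Let $D=K/2-1$, and let the $\mathbf{b}_j$ be all $J=\binom Dg$ vectors with $g$ ones. Given any string of $J$ bits, put $\mathbf{a}_j=\mathbf{1}-\mathbf{b}_j$ if bit $j$ is set, and $\mathbf{a}_j=\mathbf{1}$ otherwise. Then $\mathbf{b}_j$ is orthogonal to some $\mathbf{a}_i$ exactly when bit $j$ is set.

The validation rows in Lemma 7 do not depend on the string. The $g+1$ summaries therefore determine it, so $(g+1)\sigma\ge J$. Thus $\sigma=\Omega(K^g)=\Omega(H/K^4)$. For the last claim, choose $g$ with $\eta(g+4)>C+4$. □

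For running time we use the *combinatorial clique hypothesis* [20, 21]. It states that, for each $k\ge3$ and $\eta>0$, no combinatorial algorithm detects a $k$-clique in a graph with $D$ vertices in time $O(D^{k-\eta})$. The hypothesis is unproved. The customary term "combinatorial" is informal and excludes fast matrix multiplication, which [1] also sets aside.

**Proposition 10.** *Under the combinatorial clique hypothesis, there are no constants $C$ and $\eta>0$ for which a combinatorial algorithm computes $\varepsilon$-accurate leave-one-out MSC products in time $O(NK^CH^{1-\eta})$. This holds even when $M=1$ and $\gamma\ge1/\sqrt2$.*

*Proof.* Suppose such an algorithm exists, and fix $g\ge\max(2,(C+5)/\eta)$. Given a graph with $D$ vertices, list its $J\le D^g$ cliques of size $g$. If there are none, it has no $2g$-clique. Let $\mathbf{b}_j$ indicate the vertices of clique $j$. Let $\mathbf{a}_i$ indicate the vertices that are not common neighbors of all vertices of clique $i$. Then $\langle\mathbf{a}_i,\mathbf{b}_j\rangle=0$ exactly when cliques $i$ and $j$ together form a $2g$-clique.

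Apply Lemma 7 with (4). Building the data sets and decoding the outputs take $O(D^{g+1})$ operations. Each of the $g+1$ calls takes time
$$O\big(K^{g+C+(1-\eta)(g+4)}\big)=O(D^{2g-1}).$$
This contradicts the hypothesis for $k=2g$. □

A simpler reduction addresses the other extension that [1] leaves untreated, which is scaling for wide data.

**Proposition 11.** *Under the same hypothesis, no combinatorial algorithm computes $\mathbf{X}_T\mathbf{X}_T^T$ with training partition scaling for all folds in time $O(P^{1-\eta}N^2K)$, for any $\eta>0$. This holds with or without centering, and even when $K>N$.*

*Proof.* Let $\mathbf{E}$ be the adjacency matrix of a graph with $D$ vertices, and let $\mathbf{E}'$ be obtained from it by exchanging zeros and ones. Stack $\mathbf{E},-\mathbf{E},\mathbf{E}',-\mathbf{E}'$, so that $N=4D$. Each column has sum $0$ and sum of squares $2D$. Append zero columns until $K=5D$. As in [1], a zero standard deviation is replaced by $1$, so these columns contribute nothing.

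Use leave-one-out cross-validation, and leave out row $p\le D$. The inverse training variance of column $k\le D$ is $w_0+(w_1-w_0)\mathbf{E}_{pk}$, where
$$w_0=\frac{N-2}{2D}<w_1=\frac{N-2}{2D-N/(N-1)}.$$
For $i\le D$ with $i\ne p$, half the difference of the preprocessed rows $i$ and $D+i$ is the scaled row $\mathbf{E}_i$, since any centering cancels. For vertices $i,j\ne p$, four output entries therefore give
$$w_0(\mathbf{E}^2)_{ij}+(w_1-w_0)\sum_k\mathbf{E}_{ik}\mathbf{E}_{jk}\mathbf{E}_{pk}.$$
In $O(D^3)$ further operations, we obtain the number of common neighbors of every triangle. This detects a $4$-clique in time $O(D^{4-\eta}+D^3)$. □

## 8 | Conclusion

The time and space bounds of Engstrøm and Jensen [1] hold for all quantile rules, of which centering and scaling are a special case (Propositions 1–3). Exact cross-validation remains possible for arbitrary breakpoints with more storage and at most a logarithmic loss in time (Proposition 5).

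For MSC, the running time can be made independent of the number of folds at any prescribed accuracy, and the rounded output can be made free of leakage (Propositions 7 and 8). The price is the factor $\exp\sqrt{\ln K\ln(1/\varepsilon)}$. Up to a polynomial in $K$, this factor is necessary for every summary scheme, and conditionally for every combinatorial algorithm (Propositions 9 and 10).

Our results are operation counts in exact arithmetic. We have not benchmarked the algorithms or analyzed their floating-point error.

## References

1. O.-C. G. Engstrøm and M. H. Jensen, "Fast Partition-Based Cross-Validation With Centering and Scaling for $\mathbf{X}^T\mathbf{X}$ and $\mathbf{X}^T\mathbf{Y}$," *Journal of Chemometrics* 39 (2025): e70008. arXiv:2401.13185.
2. F. Lindgren, P. Geladi, and S. Wold, "Kernel-Based PLS Regression; Cross-Validation and Applications to Spectral Data," *Journal of Chemometrics* 8 (1994): 377–389.
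3. A. Moscovich and S. Rosset, "On the Cross-Validation Bias due to Unsupervised Preprocessing," *Journal of the Royal Statistical Society B* 84 (2022): 1474–1502.
4. P. Geladi, D. MacDougall, and H. Martens, "Linearization and Scatter-Correction for Near-Infrared Reflectance Spectra of Meat," *Applied Spectroscopy* 39 (1985): 491–500.
5. O.-C. G. Engstrøm, *Near-Infrared Hyperspectral Imaging Applications in Food Analysis*, PhD thesis, University of Copenhagen (2025). arXiv:2510.13452.
6. O.-C. G. Engstrøm, `cvmatrix`, software, https://pypi.org/project/cvmatrix.
7. K. H. Liland, P. Stefansson, and U. G. Indahl, "Much Faster Cross-Validation in PLSR-Modelling by Avoiding Redundant Calculations," *Journal of Chemometrics* 34 (2020): e3201.
8. M. Izbicki, "Algebraic Classifiers: A Generic Approach to Fast Cross-Validation, Online Training, and Parallel Training," *ICML* (2013).
9. P. Joulani, A. György, and C. Szepesvári, "Fast Cross-Validation for Incremental Learning," *IJCAI* (2015). arXiv:1507.00066.
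10. B. C. Jaeger, N. J. Tierney, and N. R. Simon, "When to Impute? Imputation Before and During Cross-Validation" (2020). arXiv:2010.00718.
11. R. Giordano, M. I. Jordan, and T. Broderick, "A Higher-Order Swiss Army Infinitesimal Jackknife" (2019). arXiv:1907.12116.
12. B. Efron, *The Jackknife, the Bootstrap and Other Resampling Plans* (SIAM, 1982).
13. M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan, "Time Bounds for Selection," *Journal of Computer and System Sciences* 7 (1973): 448–461.
14. F. C. Crow, "Summed-Area Tables for Texture Mapping," *SIGGRAPH* (1984).
15. J. L. Bentley and H. A. Maurer, "Efficient Worst-Case Data Structures for Range Searching," *Acta Informatica* 13 (1980): 155–168.
16. L. Greengard and V. Rokhlin, "A Fast Algorithm for Particle Simulations," *Journal of Computational Physics* 73 (1987): 325–348.
17. J. Alman, T. Chu, A. Schild, and Z. Song, "Algorithms and Hardness for Linear Algebra on Geometric Graphs," *FOCS* (2020). arXiv:2011.02466.
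18. A. Ziv, "Fast Evaluation of Elementary Mathematical Functions With Correctly Rounded Last Bit," *ACM Transactions on Mathematical Software* 17 (1991): 410–423.
19. M. Saks and S. Zhou, "$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$," *Journal of Computer and System Sciences* 58 (1999): 376–403.
20. A. Abboud, A. Backurs, and V. Vassilevska Williams, "If the Current Clique Algorithms Are Optimal, so Is Valiant's Parser," *FOCS* (2015).
21. K. Bringmann, N. Fischer, and Y. Wang, "Efficiently Listing Projected Trees, and Equivalence of Listing and Enumeration" (2026), Section 11. arXiv:2606.02183.
22. H. Martens and E. Stark, "Extended Multiplicative Signal Correction and Spectral Interference Subtraction," *Journal of Pharmaceutical and Biomedical Analysis* 9 (1991): 625–635.
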